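# The Worst-Case Strength of Conforti's Subtree Relaxation for Mixed-Integer Bipartite Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S$ be the set of solutions of $x_u+x_v\ge b_{uv}$ on the edges of a bipartite graph with $n$ vertices, where $p$ given variables must be integers and $b$ has least common denominator $k$. Conforti conjectured that $\operatorname{conv}S$ is obtained from the linear relaxation by adding the hulls of the subtrees whose integral vertices are their leaves. Ferudun recently gave counterexamples for all $k\ge3$. We determine what fraction of the integrality gap this subtree relaxation closes in the worst case. Over all instances with a given $k\ge3$ and all objectives, the infimum of the fraction is exactly $1/k$. Over all instances with a given $p\ge3$ it is exactly $1/p$, and over instances with $n$ vertices it is $\Theta(1/n)$. The relaxation is exact if $k\le2$ or $p\le2$. Paths alone achieve these guarantees, and much larger subgraphs do no better. For every $k\ge3$ and $\varepsilon>0$ there are $\gamma>0$ and arbitrarily large instances on which the hulls of all subgraphs of treewidth at most $\gamma n$ together close at most $1/k+\varepsilon$ of the gap. The same holds with $p$ in place of $k$.

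## 1 Introduction

An *instance* consists of a bipartite graph $G=(U\cup V,E)$ on $n$ vertices, a set $I$ of *integral* vertices, and a vector $b\in\mathbb Q^E$. Vertices outside $I$ are *continuous*. Put

$$P=\{x\in\mathbb R^{U\cup V}: x_u+x_v\ge b_{uv}\ (uv\in E)\},\qquad S=\{x\in P: x_i\in\mathbb Z\ (i\in I)\}.$$

These sets were studied in [CGZ07, CWZ10]. Up to a change of variables they are the network-dual sets of [CDEW09], a common generalisation of many mixing sets from lot-sizing. We write $p=|I|$, and $k$ for the *denominator*, the least positive integer with $kb$ integral.

For a subgraph $H$, let $S(H)\subseteq\mathbb R^{U\cup V}$ be defined by the constraints of the edges of $H$ and the integrality of the variables in $I\cap V(H)$. A family $\mathcal H$ of subgraphs gives the relaxation

$$R_{\mathcal H}=P\cap\bigcap_{H\in\mathcal H}\operatorname{conv}S(H).$$

Let $\mathcal T$ be the family of subtrees whose integral vertices are exactly their leaves. An *$I$-path* is a path with two distinct integral ends and continuous inner vertices. The $I$-paths form a subfamily $\mathcal P\subseteq\mathcal T$.

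**Conjecture 1.1** (Conforti [Con08], in the form given in [Fer26]). $\operatorname{conv}S=R_{\mathcal T}$.

Conforti observed that the case $k=2$ follows from [CGZ07]. The conjecture also agrees with the descriptions of special hulls in [CWZ10, DW11]. Ferudun [Fer26] disproved it for every $k\ge3$ with two families of unicyclic graphs. One family is *normalised*, meaning that each integral vertex has degree one and a continuous neighbour. He asked whether another family of subgraphs, such as those with at most one cycle, could replace the trees. Zambelli [Zam26] has since shown that linear optimization over $S$ takes strongly polynomial time. This settles the complexity question behind the conjecture, but it does not say which inequalities are needed for a good approximation of $\operatorname{conv}S$.

So the conjecture might still be nearly true, or might become so with larger subgraphs. We use the customary measure for cutting planes. For a linear objective, write $\operatorname{opt}(X)$ for its infimum over $X$. When $-\infty<\operatorname{opt}(P)<\operatorname{opt}(S)$, the *fraction of the gap closed* by $\mathcal H$ is

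$$\varphi_{\mathcal H}=\frac{\operatorname{opt}(R_{\mathcal H})-\operatorname{opt}(P)}{\operatorname{opt}(S)-\operatorname{opt}(P)}.$$

The conjecture says that $\varphi_{\mathcal T}=1$ always. The six-vertex example of [Fer26] has $\operatorname{opt}(P)=k-1$ and $\operatorname{opt}(S)=k$. It gives the bound $\varphi_{\mathcal T}\le(k-1)/(2k-3)$, which stays above $1/2$. Our main result is the following.

**Theorem 1.2.** *Let $q\ge3$ and $\varepsilon>0$. There is $\gamma>0$ such that the following holds, where $\mathcal H$ is the family of all subgraphs of treewidth at most $\gamma n$.*

*(a) For infinitely many $n$, some normalised instance with $n$ vertices and $p=q$ has an objective with $\varphi_{\mathcal H}\le1/q+\varepsilon$.*

*(b) For infinitely many $n$, some normalised instance with $n$ vertices and $k=q$ has an objective with $\varphi_{\mathcal H}\le1/q+\varepsilon$.*

Both bounds are sharp.

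**Theorem 1.3.** *For every instance and every objective with $-\infty<\operatorname{opt}(P)<\operatorname{opt}(S)$, we have $\varphi_{\mathcal T}\ge\varphi_{\mathcal P}\ge1/\min\{k,p\}$. If $k\le2$ or $p\le2$, then $R_{\mathcal P}=R_{\mathcal T}=\operatorname{conv}S$.*

A graph on at most $n$ vertices with no $K_t$ minor has treewidth at most $t^{3/2}\sqrt n$ [AST90]. So the two theorems give an exact answer for subtrees and for every proper minor-closed class that contains all paths.

**Corollary 1.4.** *Let $\mathcal H$ be $\mathcal T$, or the family of subgraphs that lie in a fixed proper minor-closed class containing all paths. Let $q\ge3$. The infimum of $\varphi_{\mathcal H}$ over all objectives and all instances with $k=q$ is $1/q$. The same is true with $p=q$ in place of $k=q$.*

The worst-case fraction therefore drops from $1$ to $1/3$ at $k=3$, and it tends to $0$. In the worst case, subtrees, unicyclic subgraphs and planar subgraphs are no stronger than paths. For subtrees there are also small explicit examples.

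**Theorem 1.5.** *For every $q\ge3$, some normalised instance with $9q-2$ vertices has an objective with $\varphi_{\mathcal T}<3/q$. Hence the worst-case value of $\varphi_{\mathcal T}$ on at most $n$ vertices is $\Theta(1/n)$.*

In all our examples, requirements of $q$ different colours compete for the slack of the same edges. A point of $\operatorname{conv}S$ has to pay for every colour, while in a sparse subgraph each of these edges needs to serve only about one. The difficulty is that a single point must work for all sparse subgraphs at once. Lemma 4.2 achieves this with no loss in the constant, and it is the step that needs $q\ge3$.

Section 2 sets up the constructions. Sections 3, 4 and 5 prove Theorems 1.5, 1.2 and 1.3 in that order.

## 2 Preliminaries

### 2.1 Slacks

From now on we use the variables $y_u=x_u$ ($u\in U$) and $y_v=-x_v$ ($v\in V$). The constraint of an edge $e=uv$ with $u\in U$ says that its *slack*

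$$s_e(y)=y_u-y_v-b_e$$

is nonnegative. Since $S+\mathbb Z\mathbf 1=S$, we have $\operatorname{conv}S+\mathbb R\mathbf 1=\operatorname{conv}S$.

Coordinates of vectors in $\mathbb R^q$ are indexed by the *colours* $0,\dots,q-1$, read modulo $q$. We write $e_r$ for the unit vectors and $|\xi|=\sum_r\xi_r$ for the signed sum of the coordinates.

### 2.2 Site instances

**Definition 2.1.** A *site instance* is specified by the following data:

- a finite set $A$ of *sites*;
- a set of *links* $a\to a'$ between distinct sites, each with a rational length $\lambda(a,a')$;
- a positive integer $M$;
- lists of *lower pins* and *upper pins*, which are triples $(a,j,h)\in A\times\mathbb Z\times\mathbb Q$.

Each site has two continuous variables $y_a^+$ and $y_a^-$. For $0\le j<M$ there are three *clock* variables: an integer variable $z_j$ and continuous variables $z_j^+,z_j^-$. We extend the indices to all integers by $z_{j+M}=z_j-1$, and likewise for $z_j^\pm$. The constraints are

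$$\begin{aligned}
y_a^+&\ge y_a^- &&\text{for each site } a,\\
y_{a'}^+&\ge y_a^--\lambda(a,a') &&\text{for each link } a\to a',\\
z_j&\ge z_j^-,\quad z_j^+\ge z_j^- &&\text{for } 0\le j<M,\\
y_a^+&\ge z_j^-+h &&\text{for each lower pin } (a,j,h),\\
z_j^++1+h&\ge y_a^- &&\text{for each upper pin } (a,j,h).
\end{aligned}$$

The objective is

$$F=\sum_{a\in A}(y_a^+-y_a^-)+2|A|\sum_{j=0}^{M-1}(z_j+z_j^+-2z_j^-).$$

Put the variables on the left-hand sides in $U$ and those on the right-hand sides in $V$. This gives a normalised instance with $p=M$. We denote the vertices of a site by $a^+$ and $a^-$, and call $a^+a^-$ a *site edge*.

**Lemma 2.2.** *We have $F\ge0$ on $P$. For every point of $S$ there is a point of $S$ with $z_j^+=z_j^-=z_j$ for all $j$ and with no larger value of $F$.*

*Proof.* The objective is a nonnegative combination of slacks. Given a point of $S$, let $D$ be the total slack of the $2M$ clock constraints. Then $z_j-z_j^-\le D$ and $z_j^+-z_j\le D$. Replace $z_j^\pm$ by $z_j$, raise every $y_a^+$ by $D$, and lower every $y_a^-$ by $D$. All constraints still hold. The first term of $F$ grows by $2|A|D$ and the second falls by $2|A|D$. $\square$

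For a subgraph $H$, its *core* $H^\circ$ is obtained as follows. Delete the clock vertices, add all missing vertices $a^\pm$ as isolated vertices, and contract the site edges that belong to $H$. The edges of $H^\circ$ are the links in $H$. Apart from isolated vertices, $H^\circ$ is a minor of $H$.

### 2.3 Staircases

A *staircase* is a nondecreasing step function $Y:\mathbb R\to\mathbb R$ with $Y(t+1)=Y(t)+1$ and finitely many steps in each period.

**Lemma 2.3.** *Let $H$ be a subgraph of a site instance, and let $Y_a^\pm$ $(a\in A)$ be staircases such that*

*(i) for every $t$, the values $Y_a^\pm(t)$ satisfy the site and link constraints of $H$;*

*(ii) $Y_a^+(j/M)\ge h$ for every lower pin $(a,j,h)$;*

*(iii) $Y_a^-(t)\le h$ for every upper pin $(a,j,h)$ and every $t<j/M$.*

*Then the point with $z_j=z_j^\pm=-j/M$ and $y_a^\pm=\int_0^1Y_a^\pm(t)\,dt$ lies in $\operatorname{conv}S(H)$.*

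*Proof.* For each $t$ put $z_j=z_j^\pm=\lfloor t-j/M\rfloor$ and $y_a^\pm=Y_a^\pm(t)$. Then $t-z_j\ge j/M$ and $t-z_j-1<j/M$. So (ii) gives $Y_a^+(t)\ge z_j+h$, and (iii) gives $Y_a^-(t)\le z_j+1+h$. With (i), the point lies in $S(H)$. Now average over $t\in[0,1)$. $\square$

We use two families of staircases. For $\eta>0$ and $\xi\in\mathbb R^q$ with $\eta\|\xi\|_\infty\le1/(4q)$, and for all $r\in\mathbb Z$, put

$$Y_\xi(t)=\frac rq+\eta\xi_r\quad\text{if }\ \frac rq\le t<\frac{r+1}q,$$

$$Y'_\xi(t)=\frac rq\quad\text{if }\ \frac rq-\eta\xi_r\le t<\frac{r+1}q-\eta\xi_{r+1}.$$

The first family perturbs the heights of the steps, and the second perturbs their positions. Both $Y_\xi(t)$ and $Y'_\xi(t)$ are nondecreasing in $\xi$. Moreover

$$\int_0^1Y_\xi=\int_0^1Y'_\xi=\frac{q-1}{2q}+\frac{\eta|\xi|}q. \tag{1}$$

So the point in Lemma 2.3 depends only on the sums $|\xi|$. We may choose different vectors for different subgraphs, provided that these sums stay the same.

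## 3 A small example

**Definition 3.1.** Let $q\ge3$, $M=q$ and $\eta=1/(20q^3)$. Take *left* sites $a_1,\dots,a_q$ and *right* sites $a'_1,\dots,a'_{2q-1}$. For $1\le i\le q$ and each colour $r$, there is a link $a_i\to a'_{i+r}$ of colour $r$ and length $\eta(r^2-1)$. For $0\le m<q$ define

$$\pi(a_i)_m=-2mi,\qquad\pi(a'_i)_m=m^2-2mi.$$

For each such $m$, every left site $a$ has the lower pin $(a,\,m,\,m/q+\eta\pi(a)_m)$. Every right site $a'$ has the upper pin $(a',\,m+1,\,m/q+\eta\pi(a')_m)$.

The instance has $2(3q-1)+3q=9q-2$ vertices. We have $\|\pi\|_\infty\le4q^2$, so vectors within distance $1$ of some $\pi(a)$ in the maximum norm define staircases. For a link $a\to a'$ of colour $r$,

$$\pi(a)_m-\pi(a')_m-(r^2-1)=1-(m-r)^2. \tag{2}$$

**Lemma 3.2.** *We have $\operatorname{opt}(P)=0$ and $\operatorname{opt}(S)\ge q\eta$.*

*Proof.* Put $z_j=z_j^\pm=-j/q$. Put $y_a^\pm=1/4$ on left sites and $y_a^\pm=1/4+\eta$ on right sites. The lower pins ask for at most $1/(4q)$, and the upper pins allow at least $1-1/q-1/(4q)\ge7/12$. The links hold as well. So this point lies in $P$, and it has $F=0$.

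Now take a point of $S$. By Lemma 2.2 we may assume $z_j^\pm=z_j$. The $z_j$ are integers with $z_0-z_q=1$, so some colour $r$ has $z_r\ge z_{r+1}+1$. For a link $a\to a'$ of this colour, the link constraint, the two pins with $m=r$, and (2) give

$$(y_a^+-y_a^-)+(y_{a'}^+-y_{a'}^-)\ge y_a^+-y_{a'}^--\eta(r^2-1)\ge z_r-z_{r+1}-1+\eta\ge\eta.$$

The $q$ links of colour $r$ have no site in common, so $F\ge q\eta$. $\square$

**Lemma 3.3.** *There is a point with $F<3\eta$ that lies in $\operatorname{conv}S(H)$ for every forest $H\subseteq G$.*

*Proof.* The core $H^\circ$ is a forest. So we can assign each of its edges to one of its ends, with no vertex receiving two edges. For a left site $a$, let $r(a)$ be the colour of the link assigned to the vertex containing $a^-$. For a right site $a'$, let $r(a')$ be the colour of the link assigned to the vertex containing $a'^+$. If there is no such link, choose any colour. Put

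$$\xi(a^+)=\pi(a),\quad\xi(a^-)=\pi(a)-e_{r(a)},\quad\xi(a'^+)=\pi(a')+e_{r(a')},\quad\xi(a'^-)=\pi(a'),$$

and give each site vertex $v$ the staircase $Y_{\xi(v)}$.

The site constraints and conditions (ii) and (iii) of Lemma 2.3 hold by construction. A link $a\to a'$ of colour $r$ in $H$ has $r(a)=r$ or $r(a')=r$. So (2) gives $\xi(a'^+)\ge\xi(a^-)-(r^2-1)\mathbf 1$, and the link constraint holds for all $t$.

The sums $|\xi(v)|$ do not depend on $H$. By (1), Lemma 2.3 therefore gives the same point for every $H$. At this point each site contributes $\eta/q$ to $F$, so $F=(3q-1)\eta/q$. $\square$

*Proof of Theorem 1.5.* Single edges are forests, so the point of Lemma 3.3 lies in $P$, and hence in $R_{\mathcal T}$. With Lemma 3.2 we get $\varphi_{\mathcal T}<3/q$. The matching bound $\varphi_{\mathcal T}\ge1/n$ follows from Theorem 1.3. $\square$

## 4 The extremal examples

Fix $q\ge3$ and $\varepsilon>0$. Choose a rational $\delta\in(0,1/8]$ and an integer $L\ge4$ such that, with $\sigma=1/(1-4\delta)\le2$,

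$$\frac{\sigma L}{q(L-3)}\le\frac1q+\varepsilon. \tag{3}$$

Put $K=2qL+3$ and $\eta=1/(4qK)$.

### 4.1 Lifted grids

Consider the directed grid on $\{1,\dots,L\}^q$, with an arc of colour $r$ from $a$ to $a+e_r$. An *$N$-lift* $\Gamma$ of the grid replaces each point by $N$ sites. It replaces each arc by a perfect matching of links between the two sets of sites, with the same colour and direction. All these links have length $0$.

The links of colour $r$ form $NL^{q-1}$ disjoint directed paths with $L$ sites each. We call these paths *lines*. Every site lies on exactly one line of each colour.

For a site over the grid point $a$, put $\pi(a)=2|a|\mathbf 1-3a$. Then $\|\pi(a)\|_\infty\le2qL$. For a link $a\to a'$ of colour $r$,

$$\pi(a)-\pi(a')\ \text{ equals } 1 \text{ in coordinate } r \text{ and } -2 \text{ in all other coordinates.} \tag{4}$$

Let $G_\Gamma$ be the graph formed by the site edges and link edges of $\Gamma$. Call a subgraph $H$ of $G_\Gamma$ *sparse* if every subgraph $J$ of $H^\circ$ has $|E(J)|\le(1+2\delta)|V(J)|$.

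**Lemma 4.1.** *There is $\gamma_0>0$ such that, for every $N$, some $N$-lift $\Gamma$ has the following property. Every subgraph of $G_\Gamma$ of treewidth at most $\gamma_0N-1$ is sparse.*

*Proof.* Choose $\nu\in(0,1/4]$ with $4\mathrm eL^q(4\nu)^\delta\le1/3$, where $\mathrm e$ is Euler's number. Choose the matchings independently and uniformly at random. We first show that, with positive probability, every set of $s\le\nu N$ sites spans at most $(1+\delta)s$ links.

Let $m=\lfloor(1+\delta)s\rfloor+1$. There are at most $(\mathrm eL^qN/s)^s$ sets of $s$ sites. In each, there are at most $(\mathrm es^2/2m)^m\le(2s)^m$ ways to choose $m$ pairs. A matching has at most $s\le N/2$ links inside the set, so all $m$ pairs are links with probability at most $(2/N)^m$. The probability of failure is therefore at most

$$\sum_{1\le s\le\nu N}\Big(\frac{\mathrm eL^qN}s\Big)^s\Big(\frac{4s}N\Big)^{(1+\delta)s}\le\sum_{s\ge1}3^{-s}<1.$$

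Fix such a lift and put $\gamma_0=\delta\nu/(2q)$. Let $H$ have treewidth at most $\gamma_0N-1$, and let $J$ be a subgraph of $H^\circ$. Then $J$ has maximum degree at most $2q$. It also has a rooted tree decomposition with bags of size at most $\gamma_0N$.

Take a lowest node whose subtree contains more than $\nu N$ vertices in its bags. Add the bag of this node to a set $X$, and discard all vertices that occur in its subtree. Repeat while such a node exists. There are at most $|V(J)|/(\nu N)$ rounds, so $|X|\le\gamma_0|V(J)|/\nu$. Every component of $J-X$ has at most $\nu N$ vertices.

The edges of a component with $s$ vertices are distinct links on at most $s$ sites, so there are at most $(1+\delta)s$ of them. At most $2q|X|\le\delta|V(J)|$ further edges meet $X$. $\square$

### 4.2 Solutions on sparse subgraphs

**Lemma 4.2.** *Let $H$ be a sparse subgraph of $G_\Gamma$. There are vectors $\xi(a^\pm)\in\mathbb R^q$, for all sites $a$, such that*

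*(i) $|\xi(a^\pm)|=|\pi(a)|\pm\sigma/2$;*

*(ii) $\xi(u)\ge\xi(v)$ for every edge $uv$ of $H$ with $u\in U$;*

*(iii) $\xi(a^+)\ge\pi(a)-\mathbf 1$, $\ \xi(a^-)\le\pi(a)+\mathbf 1$, and $\|\xi(a^\pm)\|_\infty\le K$.*

*Proof.* Put $w=1/(2(q-2))\le1/2$ and $v_r=w(\mathbf 1-2e_r)$, so that $|v_r|=1/2$. We define $2q$ *states*, each a pair $(d^+,d^-)$ of vectors:

$$\mathrm{in}_r=(e_r-v_r,\ -v_r),\qquad\mathrm{out}_r=(v_r,\ v_r-e_r).$$

Every state, and hence every convex combination of states, satisfies

$$|d^\pm|=\pm\tfrac12,\qquad d^+\ge d^-,\qquad d^+\ge-w\mathbf 1,\qquad d^-\le w\mathbf 1,\qquad\|d^\pm\|_\infty\le\tfrac32. \tag{5}$$

In addition, $d_r^+=1+w$ in the state $\mathrm{in}_r$, and $d_r^-=-1-w$ in the state $\mathrm{out}_r$.

Since $H$ is sparse, the fractional form of Hall's theorem lets each edge of $H^\circ$ distribute a total weight $1/(1+2\delta)$ to its two ends so that no vertex receives more than $1$. Consider a link $a\to a'$ of colour $r$. The vertex containing $a^-$ puts the weight it receives from this link on the state $\mathrm{out}_r$. The vertex containing $a'^+$ puts the weight it receives on $\mathrm{in}_r$. Each vertex puts its remaining weight, up to a total of $1$, on an arbitrary state. Thus each vertex of $H^\circ$ has a convex combination of states.

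Let $d^+(a)$ be the first vector of the combination at the vertex containing $a^+$. Let $d^-(a)$ be the second vector of the combination at the vertex containing $a^-$. Put

$$\xi(a^\pm)=\pi(a)+\sigma d^\pm(a).$$

Then (i) and (iii) follow from (5), since $\sigma\le2$ and $\sigma w\le1$. If the site edge of $a$ is in $H$, then $d^+(a)$ and $d^-(a)$ come from the same combination, so (ii) holds for that edge.

Finally, let $a\to a'$ be a link of colour $r$ in $H$, and let $\mu$ and $\mu'$ be the weights it gives to its ends. Then $\mu+\mu'\ge1-2\delta$, and

$$-d^-(a)_r\ge-w+(1+2w)\mu,\qquad d^+(a')_r\ge-w+(1+2w)\mu'.$$

Adding these gives

$$d^+(a')_r-d^-(a)_r\ge1-2\delta(1+2w)\ge1-4\delta=1/\sigma.$$

So the vector $\sigma(d^+(a')-d^-(a))$ is at least $1$ in coordinate $r$. By (5) it is at least $-2\sigma w\ge-2$ in the other coordinates. Comparing with (4) gives $\xi(a'^+)\ge\xi(a^-)$. $\square$

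### 4.3 Two site instances

For a line $\ell$ of colour $r$, let $a_\ell$ be its first site and $a'_\ell$ its last. Put

$$\alpha_\ell=\pi(a_\ell)_r-1,\qquad\beta_\ell=\pi(a'_\ell)_r+1.$$

These are integers of absolute value at most $K$. By (4), $\alpha_\ell-\beta_\ell=L-3$. By Lemma 4.2(iii),

$$\xi(a_\ell^+)_r\ge\alpha_\ell,\qquad\xi(a_\ell'^-)_r\le\beta_\ell. \tag{6}$$

**Definition 4.3.** Let $\Gamma$ be a lift from Lemma 4.1.

*Instance A* has the sites and links of $\Gamma$, and $M=q$. Each line $\ell$ of colour $r$ gives

- the lower pin $(a_\ell,\ r,\ r/q+\eta\alpha_\ell)$, and
- the upper pin $(a'_\ell,\ r+1,\ r/q+\eta\beta_\ell)$.

*Instance B* has $M=1/\eta=4qK$. Its sites and links are those of $M$ disjoint copies of $\Gamma$, numbered $\tau=0,\dots,M-1$. For a line $\ell$ of colour $r$ put $j_\ell=rM/q-\alpha_\ell$. In copy $\tau$ this line gives

- the lower pin $(a_\ell,\ j_\ell+\tau,\ r/q)$, and
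- the upper pin $(a'_\ell,\ j_\ell+\tau+L-3,\ (r-1)/q)$.

Instance A has $p=q$, and Instance B has denominator exactly $q$. In both, pins of the same kind at one site have distinct clock indices modulo $M$, so the graph is simple.

**Lemma 4.4.** *In both instances, $\operatorname{opt}(P)=0$ and*

$$\operatorname{opt}(S)\ge\eta|A|\,\frac{L-3}L.$$

*Proof.* Put $z_j=z_j^\pm=-j/M$ and $y_a^\pm=1/4-\tau/M$, where $\tau=0$ in Instance A. In both instances the two pins of a line $\ell$ then read

$$1/4\ge\eta\alpha_\ell\qquad\text{and}\qquad1-1/q+\eta\beta_\ell\ge1/4.$$

Both hold, because $\eta K=1/(4q)$. So this point lies in $P$, and it has $F=0$.

Now take a point of $S$ with $z_j^\pm=z_j$, as Lemma 2.2 allows. For any nondecreasing function $\Lambda$ and any line $\ell$, the link constraints give

$$\sum_{a\in\ell}\big(\Lambda(y_a^+)-\Lambda(y_a^-)\big)\ge\Lambda(y_{a_\ell}^+)-\Lambda(y_{a'_\ell}^-). \tag{7}$$

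*Instance A.* Some colour $r$ has $z_r\ge z_{r+1}+1$. Apply (7), with $\Lambda$ the identity, to a line of this colour. By its pins, the right-hand side is at least $\eta(\alpha_\ell-\beta_\ell)=\eta(L-3)$. The $|A|/L$ lines of colour $r$ partition the sites, and the bound follows.

*Instance B.* For each colour $r$, let $\Lambda_r(y)$ be the integral from $0$ to $y$ of the indicator function of $[(r-1)/q,\,r/q)+\mathbb Z$. Each $\Lambda_r$ is nondecreasing, and

$$\Lambda_r(y+1)=\Lambda_r(y)+1/q,\qquad\sum_{r=0}^{q-1}\Lambda_r(y)=y.$$

Apply (7), with $\Lambda=\Lambda_r$, to a line $\ell$ of colour $r$ in copy $\tau$, and put $j=j_\ell+\tau$. The $z_j$ are integers, so the right-hand side is at least

$$\Lambda_r\Big(z_j+\frac rq\Big)-\Lambda_r\Big(z_{j+L-3}+1+\frac{r-1}q\Big)=\frac{z_j-z_{j+L-3}}q.$$

Because $z_{j+M}=z_j-1$, the sum of these bounds over $\tau$ is $(L-3)/q$. Now sum over the $qNL^{q-1}$ lines of $\Gamma$. Each site lies on one line of each colour, so the left-hand sides add up to $F$. Hence $F\ge NL^{q-1}(L-3)$. This is the stated bound, since $\eta|A|=NL^q$. $\square$

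**Lemma 4.5.** *Each instance has a point with $F=\eta|A|\sigma/q$ that lies in $\operatorname{conv}S(H)$ for every subgraph $H$ of treewidth at most $\gamma_0N-1$.*

*Proof.* By Lemma 4.1, the part of $H$ in each copy of $G_\Gamma$ is sparse. Take vectors $\xi(v)$ from Lemma 4.2, separately for each copy. Give the site vertex $v$ the staircase $Y_{\xi(v)}(t)$ in Instance A, and the staircase $Y'_{\xi(v)}(t-\tau/M)$ in copy $\tau$ of Instance B. Condition (i) of Lemma 2.3 follows from Lemma 4.2(ii).

We check the pins of a line $\ell$ of colour $r$, using (6). Write $\xi=\xi(a_\ell^+)$ and $\xi'=\xi(a_\ell'^-)$.

In Instance A we have $Y_\xi(r/q)\ge r/q+\eta\alpha_\ell$. For $t<(r+1)/q$ we have $Y_{\xi'}(t)\le r/q+\eta\beta_\ell$.

In Instance B,

$$\frac{j_\ell}M=\frac rq-\eta\alpha_\ell\ge\frac rq-\eta\xi_r,\qquad\frac{j_\ell+L-3}M=\frac rq-\eta\beta_\ell\le\frac rq-\eta\xi'_r.$$

So $Y'_\xi(j_\ell/M)\ge r/q$, and $Y'_{\xi'}(t)\le(r-1)/q$ for $t<(j_\ell+L-3)/M$. After the shift by $\tau/M$, these are conditions (ii) and (iii) of Lemma 2.3.

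By (1) and Lemma 4.2(i), the point given by Lemma 2.3 has $z_j=z_j^\pm=-j/M$ and

$$y_a^\pm=\frac{q-1}{2q}-\frac\tau M+\frac\eta q\Big(|\pi(a)|\pm\frac\sigma2\Big).$$

This point does not depend on $H$, and it has the stated value. $\square$

*Proof of Theorem 1.2.* Both instances have $n\le CN$ vertices, where $C$ depends only on $q$ and $L$. Put $\gamma=\gamma_0/(2C)$. For large $N$ we have $1\le\gamma n\le\gamma_0N-1$. The point of Lemma 4.5 then lies in the hull of every member of $\mathcal H$. Single edges belong to $\mathcal H$, so it also lies in $P$. Lemma 4.4 and (3) give

$$\varphi_{\mathcal H}\le\frac{\sigma L}{q(L-3)}\le\frac1q+\varepsilon.$$

Instance A proves (a), and Instance B proves (b). $\square$

## 5 The guarantee given by paths

We now return to an arbitrary instance. We show that a point of $R_{\mathcal P}$ can be moved into $\operatorname{conv}S$ while each slack grows by a factor of at most $\min\{k,p\}$.

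A step of a walk $W$ in $G$ goes *up* if it leads from $V$ to $U$, and *down* otherwise. Let $B(W)$ be the sum of $b_e$ over the steps up, minus the sum over the steps down. Let $s^+(W,y)$ be the sum of $s_e(y)$ over the steps up. If $W$ leads from $i$ to $j$ and $y$ satisfies the constraints on $W$, then

$$y_j-y_i\le B(W)+s^+(W,y). \tag{8}$$

The next inequality is the mixed-integer rounding [NW90] of (8).

**Lemma 5.1.** *Let $Q$ be an $I$-path from $i$ to $j$. Put $B=B(Q)$ and $f=\lfloor B\rfloor+1-B$. Every $y\in\operatorname{conv}S(Q)$ satisfies*

$$s^+(Q,y)\ge f\,(y_j-y_i-\lfloor B\rfloor).$$

*Proof.* It suffices to consider $y\in S(Q)$. Then $m=y_j-y_i-\lfloor B\rfloor$ is an integer. The claim is clear if $m\le0$. If $m\ge1$, then (8) gives $s^+(Q,y)\ge m-1+f\ge fm$. $\square$

We also use the negative-cycle criterion for a finite system of difference constraints in which some unknowns have prescribed values. Such a system is solvable unless a contradiction arises by adding constraints along a chain of one of two kinds: a closed chain, or a chain between prescribed unknowns whose inner unknowns are free.

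Throughout, fix $\bar y\in R_{\mathcal P}$, and write $\bar s_e=s_e(\bar y)$ and $\bar s^+(W)=s^+(W,\bar y)$. By (8), every closed walk $C$ satisfies

$$B(C)\ge-\bar s^+(C). \tag{9}$$

**Proposition 5.2.** *Let $k$ be a positive integer with $kb$ integral. There is $y\in\operatorname{conv}S$ with $s_e(y)\le k\bar s_e$ for all $e$. If $k=2$, then $\bar y\in\operatorname{conv}S$.*

*Proof.* We look for real numbers $g_v(r)$, for all vertices $v$ and all $r\in\mathbb Z$, such that

$$\begin{aligned}
&g_v(r+k)=g_v(r)+1,\\
&g_i(r)=\bar y_i+\lfloor r/k\rfloor&&(i\in I),\\
&0\le g_u(r)-g_v(r+kb_{uv})\le k\bar s_{uv}&&(uv\in E,\ u\in U).
\end{aligned}\tag{10}$$

This is a finite system of difference constraints in $g_v(0),\dots,g_v(k-1)$. A chain of constraints follows a walk $W$ from some $v$ to some $v'$, and it yields

$$g_{v'}(r-kB(W))-g_v(r)\le k\bar s^+(W).$$

For a closed chain, $v'=v$ and $B(W)$ is an integer. The left-hand side is then $-B(W)$, and (9) shows that there is no contradiction.

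For a chain from $i\in I$ to $j\in I$ with continuous inner vertices, the left-hand side is at most $\bar y_j-\bar y_i-\lfloor B(W)\rfloor$. So it suffices to prove

$$\bar y_j-\bar y_i\le\lfloor B(W)\rfloor+k\bar s^+(W). \tag{11}$$

For an $I$-path, (11) follows from Lemma 5.1, since $f\ge1/k$. For a closed walk $C$, the number $kB(C)$ is an integer, so (9) gives

$$\lfloor B(C)\rfloor\ge\min\{0,kB(C)\}\ge-k\bar s^+(C).$$

The walk $W$ splits into closed walks and at most one $I$-path. The floor of a sum is at least the sum of the floors, so (11) holds. Hence (10) has a solution $g$.

For $\theta\in[0,1)$ put

$$y_v(\theta)=\frac1k\sum_{r=0}^{k-1}\lfloor g_v(r)+\theta\rfloor.$$

This is an integer for $v\in I$. Shifting the range of summation by an integer $m$ adds $m/k$ to the right-hand side. So (10) gives $y_u(\theta)\ge y_v(\theta)+b_{uv}$ on every edge, and $y(\theta)\in S$. The average of $y(\theta)$ over $\theta$ is the point $y\in\operatorname{conv}S$ with $y_v=\frac1k\sum_{r=0}^{k-1}g_v(r)$. Its slack on $uv$ is the average over $r$ of the differences in (10), so it is at most $k\bar s_{uv}$.

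Let $k=2$, and put $g'_v(r)=2\bar y_v+r-g_v(r+1)$. Then $g'$ satisfies the first two lines of (10), and

$$g'_u(r)-g'_v(r+2b_{uv})=2\bar s_{uv}-\big(g_u(r+1)-g_v(r+1+2b_{uv})\big).$$

So $g'$ also solves (10). The point of $\operatorname{conv}S$ obtained from $g'$ is $2\bar y-y$. Hence $\bar y\in\operatorname{conv}S$. $\square$

**Proposition 5.3.** *If $p\ge1$, there is $y\in\operatorname{conv}S$ with $s_e(y)\le p\bar s_e$ for all $e$. If $p\le2$, then $\bar y\in\operatorname{conv}S$.*

*Proof.* If $p=0$, then $S=P$. Otherwise choose $\theta_0$ such that $\bar y_i+\theta_0$ is an integer for some $i\in I$. Let $\theta_0<\theta_1<\dots<\theta_m=\theta_0+1$ be all values in $[\theta_0,\theta_0+1]$ with this property, so that $m\le p$. For $1\le l\le m$ put

$$\lambda_l=\theta_l-\theta_{l-1},\qquad\zeta^l=\lfloor\bar y_I+\theta_{l-1}\mathbf 1\rfloor.$$

Integrating $\lfloor\bar y_I+\theta\mathbf 1\rfloor$ over $[\theta_0,\theta_0+1)$ gives $\sum_l\lambda_l\zeta^l=\bar y_I+\theta_0\mathbf 1$.

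We claim that for each $l$ there is a point $y^l$ with

$$y_I^l=\zeta^l,\qquad0\le s_e(y^l)\le\bar s_e/\lambda_l\quad(e\in E).$$

This is again a system of difference constraints. Closed chains give no contradiction, by (9) and $\lambda_l\le1$. It remains to consider an $I$-path $Q$ from $i$ to $j$. With $B=B(Q)$ and $d=\zeta_j^l-\zeta_i^l$, we must show that

$$\bar s^+(Q)\ge\lambda_l(d-B).$$

We have $\bar y_j+\theta_{l-1}\ge\zeta_j^l$ and $\bar y_i+\theta_l\le\zeta_i^l+1$. Hence $\bar y_j-\bar y_i\ge d-1+\lambda_l$. There are three cases.

- If $d\le\lfloor B\rfloor$, there is nothing to prove.
- If $d=\lfloor B\rfloor+1$, then $f=d-B$, and Lemma 5.1 gives the inequality.
- If $d\ge\lfloor B\rfloor+2$, then $d-1-B>0$, and (8) gives $\bar s^+(Q)\ge(d-1-B)+\lambda_l\ge\lambda_l(d-B)$.

This proves the claim. Each $y^l$ lies in $S$, and $y=\sum_l\lambda_ly^l$ has $s_e(y)\le m\bar s_e\le p\bar s_e$.

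Now let $p\le2$. If $m=1$, then $\bar y+\theta_0\mathbf 1\in S$. If $m=2$, define $\hat y$ by

$$\lambda_1y^1+\lambda_2\hat y=\bar y+\theta_0\mathbf 1.$$

Then $\hat y_I=\zeta^2$ and $\lambda_2s_e(\hat y)=\bar s_e-\lambda_1s_e(y^1)\ge0$, so $\hat y\in S$. In both cases $\bar y+\theta_0\mathbf 1\in\operatorname{conv}S$, and hence $\bar y\in\operatorname{conv}S$. $\square$

*Proof of Theorem 1.3.* We have $\operatorname{conv}S\subseteq R_{\mathcal T}\subseteq R_{\mathcal P}$. So the exactness statements follow from Propositions 5.2 and 5.3; if the denominator is $1$, apply Proposition 5.2 with $k=2$.

If $\operatorname{opt}(P)$ is finite, linear programming duality writes the objective as $\operatorname{opt}(P)+\sum_e\mu_es_e(y)$ with $\mu\ge0$. Apply the two propositions to an arbitrary $\bar y\in R_{\mathcal P}$. This gives

$$\operatorname{opt}(S)-\operatorname{opt}(P)\le\min\{k,p\}\cdot\big(\operatorname{opt}(R_{\mathcal P})-\operatorname{opt}(P)\big).\qquad\square$$

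## 6 Concluding remarks

**Sparse inequalities.** Let $X$ be a set of vertices. The restriction to $X$ of a point of $S(G[X])$ extends to a point of $S$: give the other variables $x_v$ large integer values. So an inequality that is valid for $S$ and has support $X$ is also valid for $S(G[X])$. On the instances of Theorem 1.2, all valid inequalities with at most $\gamma n$ nonzero coefficients therefore close at most $1/q+\varepsilon$ of the gap together.

**Open questions.** Instance A has a large denominator, and Instance B has many integral vertices. We do not determine the worst-case fraction when $k$ and $p$ are both small. Theorem 1.2 restricts the subgraphs, while $G$ itself has linear treewidth. We do not know the worst case of $\varphi_{\mathcal T}$ when $G$ is planar or has bounded treewidth.

**Scope and priority.** The failure of Conjecture 1.1 for $k\ge3$ is due to Ferudun [Fer26]. The contribution here is the exact worst-case strength of the relaxation, and above all the constructions of Section 4. We claim no novelty for the exactness statements in Theorem 1.3. For $k=2$ the result goes back to the odd $I$-path inequalities of [CGZ07], which treat the sets with bounds $x\ge0$. The case $p=2$ amounts to a single split disjunction.

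Several tools come from earlier work.

- System (10) is a variant of the extended formulation of [CDEW09], with upper bounds on the slacks added. Threshold rounding of that formulation also appears in [Fer26].
- The rounding in Proposition 5.3 is the one underlying the Lovász extension [Lov83]. For its role in mixed-integer sets, see [YK25].
- Attaching an integral vertex through a continuous neighbour follows [Fer26].
- Locally sparse random graphs are a standard source of integrality gaps [ABLT06].
- The use of strict convexity in (2), to make each link serve one colour, resembles the lower bounds for distance preservers in [CE06].

Worst-case comparison of classes of cutting planes was developed by Goemans [Goe95], and for sparse cuts by Dey, Molinaro and Wang [DMW18]. None of our proofs relies on computation.
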